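# Recursive Teaching Dimension and Maximum Classes: A Short Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central theorem of Doliwa, Fan, Simon and Zilles (2014) asserts that the recursive teaching dimension (RTD) of a finite maximum class equals its VC-dimension. This statement cannot be proved at full strength, because it is false: Chalopin et al. (2022) refuted it using a geometric construction of Hall. We give an elementary, self-contained refutation in which the only data to inspect are 17 words of length 8. We also construct, for every $d$, a maximum class of VC-dimension $d$ with RTD at least $\lfloor 4d/3\rfloor$, and we prove the asserted equality directly for $d\le 2$. Thus the theorem holds in dimension $d$ if and only if $d\le 2$.

**Keywords:** recursive teaching, VC-dimension, maximum classes, corner-peeling, one-inclusion graph

## 1. Introduction

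The VC-dimension (VCD) of a concept class governs how many random examples a learner needs. The recursive teaching dimension (Zilles et al., 2011) counts examples chosen by a teacher, who may remove concepts from consideration one at a time. It is natural to ask how the two are related. In general $\mathrm{RTD}=O(\mathrm{VCD}^2)$ (Hu et al., 2017), and a recent preprint shows that quadratic growth occurs (Hanneke and Shaeiri, 2026; see also the announcement by Benevides et al., 2026).

Doliwa et al. (2014) compared the two parameters on structured families. We take as their main theorem the one that underlies their link between teaching and sample compression, Theorem 26. It states that every finite maximum class $\mathcal C$ satisfies

$$\mathrm{RTD}(\mathcal C)=\mathrm{TS}_{min}(\mathcal C)=\mathrm{VCD}(\mathcal C), \tag{1}$$

where $\mathrm{TS}_{min}$ is the number of examples needed to teach the easiest concept. Their proof uses the claim of Rubinstein and Rubinstein (2012) that every maximum class can be corner-peeled. Their results on self-directed learning and intersection-closed classes do not depend on that claim.

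Chalopin et al. (2022) disproved both the claim and (1) with a maximum class of VC-dimension 3 that has no corner. They translate corner-peelings into partial shellings of the cross-polytope, and then invoke a non-extendable partial shelling that Hall (2004) obtained from an arrangement of 12 pseudo-hyperplanes. We know of no other refutation.

Since (1) has no proof, we simplify its disproof and prove the part that survives.

- We construct a maximum class of VC-dimension 3 in which every concept needs at least four examples (Theorem 5). This recovers the existence theorem of Chalopin et al. without shellings, arrangements or computation. Hall's class is smaller, with 12 instances against our 16. What we gain is a short and complete verification.
- We show that (1) fails in every dimension $d\ge3$, with a gap of at least $\lfloor d/3\rfloor$ (Theorem 7). We have not seen this stated before, although Hall's class would serve equally well as the starting point.
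- We prove (1) for $d\le2$ by a short induction (Theorem 9). This case also follows from known corner-peeling results (Mészáros and Rónyai, 2014; Chalopin et al., 2022).

Our construction doubles every instance of a standard maximum class and attaches eight paths, each of which ends on two others. Several earlier ideas suggested it. Bolognini and Sentinelli (2026) double the vertices of a simplicial complex to obstruct the extension of a shelling. Cyclically arranged local changes produce the non-Euclidean oriented matroids of Edmonds, Fukuda and Mandel (see Björner et al., 1999, Chapter 10). Arcs that end on one another form the spherical diagrams of Viglietta (2023). We know Hall's construction only through the account of Chalopin et al., and it may share geometric ideas with ours.

## 2. Definitions and Basic Facts

A concept class over a finite domain $X$ is a set $\mathcal C\subseteq\{0,1\}^X$. Its restriction to $Y\subseteq X$ is written $\mathcal C_{|Y}$. It *shatters* $Y$ if $\mathcal C_{|Y}=\{0,1\}^Y$, and $\mathrm{VCD}(\mathcal C)$ is the largest size of a shattered set. Two concepts are *neighbors* if they differ on exactly one instance.

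### 2.1 Teaching

A *sample* is a set of labeled examples $(x,\ell)\in X\times\{0,1\}$. It is a *teaching set* for $C\in\mathcal C$ if $C$ is the only concept of $\mathcal C$ consistent with it. Let $\mathrm{TS}_{min}(\mathcal C)$ be the least size of a teaching set for any concept of $\mathcal C$. A teaching set must separate $C$ from each of its neighbors, so

$$\text{if every concept has at least $k$ neighbors in $\mathcal C$, then }\mathrm{TS}_{min}(\mathcal C)\ge k. \tag{2}$$

The number $\mathrm{RTD}(\mathcal C)$ is the least $k$ for which $\mathcal C$ has an ordering $C_1,\dots,C_m$ such that each $C_t$ has a teaching set of size at most $k$ within $\{C_t,\dots,C_m\}$. As Doliwa et al. observed,

$$\mathrm{RTD}(\mathcal C)=\max_{\emptyset\ne\mathcal C'\subseteq\mathcal C}\mathrm{TS}_{min}(\mathcal C'). \tag{3}$$

Indeed, in any ordering the first member of $\mathcal C'$ needs at least $\mathrm{TS}_{min}(\mathcal C')$ examples. Repeatedly removing an easiest concept gives the reverse inequality.

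### 2.2 Maximum Classes

Let $n=|X|$ and $\Phi_d(n)=\sum_{j=0}^d\binom nj$. Sauer's Lemma (Sauer, 1972) says that a class shattering no set of size $d+1$ has at most $\Phi_d(n)$ concepts. Such a class is *$d$-maximum* if it has exactly that many. For $0\le d\le n$, these are the maximum classes of VC-dimension $d$. We also allow two boundary cases: the empty class is $(-1)$-maximum, and the full cube is $d$-maximum for every $d\ge n$.

For $x\in X$, write $\mathcal C-x=\mathcal C_{|X\setminus\{x\}}$. The *reduction* $\mathcal C^x$ consists of the concepts of $\mathcal C-x$ that have both of their extensions in $\mathcal C$. The following lemma is due to Welzl (see Floyd and Warmuth, 1995).

**Lemma 1** *If $\mathcal C$ is $d$-maximum and $d\ge0$, then its restrictions are $d$-maximum and its reductions are $(d-1)$-maximum.*

**Proof** The class $\mathcal C-x$ shatters no set of size $d+1$, and $\mathcal C^x$ shatters no set of size $d$. Hence

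$$\Phi_d(n)=|\mathcal C-x|+|\mathcal C^x|\le\Phi_d(n-1)+\Phi_{d-1}(n-1)=\Phi_d(n),$$

so both bounds are attained. Other restrictions are obtained by deleting one instance at a time. ■

The next construction appears in the embedding arguments of Rubinstein et al. (2014).

**Lemma 2** *Every $d$-maximum class $\mathcal C$ is the term $\mathcal C_d$ of a chain $\emptyset=\mathcal C_{-1}\subseteq\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ in which each $\mathcal C_j$ is $j$-maximum over $X$.*

**Proof** It suffices to find a $(d+1)$-maximum superclass and, if $d\ge1$, a $(d-1)$-maximum subclass. We use induction on $n$, the case $n=0$ being trivial.

Fix $x\in X$. Let $\mathcal A\subseteq\mathcal B$ be $(k-1)$-maximum and $k$-maximum, respectively, over $X\setminus\{x\}$, and put

$$[\mathcal B,\mathcal A]=(\mathcal B\times\{0\})\cup(\mathcal A\times\{1\}).$$

This class has $\Phi_k(n)$ concepts. If it shatters $Y$, then either $x\notin Y$ and $\mathcal B$ shatters $Y$, or $x\in Y$ and $\mathcal A$ shatters $Y\setminus\{x\}$. It is therefore $k$-maximum.

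By induction there is a $(d+1)$-maximum $\mathcal B\supseteq\mathcal C-x$, and $[\mathcal B,\mathcal C-x]$ is the required superclass. If $d\ge1$, there is also a $(d-2)$-maximum $\mathcal A\subseteq\mathcal C^x$, and $[\mathcal C^x,\mathcal A]$ is the required subclass. ■

## 3. Teaching Maximum Classes

We first give the counterexample, which uses neither of the preceding lemmas. We then enlarge the gap, and finally treat the dimensions in which (1) is true.

### 3.1 A Maximum Class with RTD Exceeding VCD

Group 16 instances into eight pairs, called *positions* and numbered $0,\dots,7$. Write a concept as a word $w=w_0\cdots w_7$ in the four letters

$$\mathtt 0=00,\qquad \mathtt 1=11,\qquad \mathtt a=10,\qquad \mathtt b=01.$$

Two words are neighbors exactly when they differ in a single position, where one has a letter from $\{\mathtt0,\mathtt1\}$ and the other a letter from $\{\mathtt a,\mathtt b\}$. Let $Q(w)$ be the set of binary words obtained from $w$ by treating each $\mathtt a$ and each $\mathtt b$ as a wildcard.

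Let $M$ be the set of binary words of length 8 that do not contain $\mathtt{1010}$ as a (not necessarily contiguous) subsequence. These are the words $\mathtt0^p\mathtt1^q\mathtt0^r\mathtt1^s$ with $p,q,r,s\ge0$. In particular, $M$ contains every *arc*, that is, every binary word whose ones are cyclically consecutive. The two constant words count as arcs. Call a word $w$ *plain* if it has no $\mathtt b$ and $Q(w)\subseteq M$.

Let $\sigma$ rotate a word one position to the right and exchange $\mathtt0$ with $\mathtt1$, leaving the letters $\mathtt a$ and $\mathtt b$ unchanged. It preserves arcs and the neighbor relation, and $\sigma^8$ is the identity. With the words of Table 1, define

$$L=\{u_1,\dots,u_8,v_1,\dots,v_7\},\qquad N=\bigcup_{i=0}^7\sigma^i(L),\qquad \mathcal H=\{\text{plain words}\}\cup N.$$

| $t$ | $u_t$ | $v_t$ | $v'_t$ |
|---|---|---|---|
| 1 | `b0000011` | `b00000a1` | `b00000b1` |
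| 2 | `b0000001` | `b000000a` | |
| 3 | `b0000000` | `ba000000` | |
| 4 | `b1000000` | `b1b00000` | |
| 5 | `b1100000` | `b11b0000` | |
| 6 | `b1110000` | `b111a000` | |
| 7 | `b1111000` | `b1111a00` | `b1111b00` |
| 8 | `b1111100` | | |

Table 1: The words $u_1,v_1,u_2,\dots,v_7,u_8$ form a path of neighbors. The words $v'_1$ and $v'_7$ close its two ends into 4-cycles.

Let $N_i$ be the set of words of $N$ with $\mathtt b$ in position $i$, so that $N_i=\sigma^i(N_0)$. The only words of $L$ with a second $\mathtt b$ are $v_4$ and $v_5$. Moving that letter to position 0 gives

$$\sigma^6(v_4)=v'_1,\qquad \sigma^5(v_5)=v'_7. \tag{4}$$

Hence $N_0$ consists of exactly the 17 words in the table. Since $v'_1,v'_7\notin L$, the eight sets $\sigma^i(L)$ are disjoint, and $|N|=120$.

For each $w\in N_0$, the set $Q(w)$ lies in $Q(u_1)\cup\dots\cup Q(u_8)$, which consists of arcs. Consequently $Q(w)\subseteq M$ for every $w\in\mathcal H$.

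**Lemma 3** *The class $\mathcal H$ is 3-maximum.*

**Proof** Scan a word over $\{\mathtt0,\mathtt1,\mathtt a\}$ from left to right, greedily matching the subsequence $\mathtt{1010}$ with $\mathtt a$ as a wildcard. Call the matched positions *hits*. The word is plain exactly when it has at most three hits. Given a set of at most three hits, there are two choices of letter at each hit (the digit sought, or $\mathtt a$) and one choice elsewhere (the opposite digit). Thus

$$|\mathcal H|=\sum_{j=0}^3 2^j\binom8j+120=577+120=697=\Phi_3(16).$$

It remains to find a missing labeling on any four instances. Note that if a word $w$ takes prescribed labels on instances from distinct positions, then some word of $Q(w)$ has those digits in those positions.

*Case 1: The instances lie in four positions.* The labeling $1,0,1,0$ is missing, because $Q(w)\subseteq M$ for all $w\in\mathcal H$.

*Case 2: They are the pair in position $i$ and one instance from each of two other positions $j,k$.* Along $u_1,\dots,u_8$, every nonzero position changes exactly once. Applying $\sigma^i$, we see that the sets $Q(w)$ with $w\in N_i$ together show only three pairs of digits in positions $j,k$. The fourth pair, combined with $\mathtt b$ in position $i$, is missing.

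*Case 3: They are the pairs in two positions $i,j$.* We may assume $j-i\in\{1,2,3,4\}$ modulo 8. The table has no $\mathtt b$ in positions 1 and 4, and no $\mathtt a$ in positions 2 and 3. Applying $\sigma^i$ shows that $(w_i,w_j)=(\mathtt b,\mathtt b)$ or $(w_i,w_j)=(\mathtt b,\mathtt a)$ is missing. ■

**Lemma 4** *Every $w\in\mathcal H$ has at least four neighbors in $\mathcal H$.*

**Proof** *Case 1: $w$ contains $\mathtt b$.* Say $w\in N_i$. By Table 1, it has two neighbors in $N_i$. If it has only one $\mathtt b$, replacing that letter by $\mathtt0$ or $\mathtt1$ gives two further neighbors, both plain. If it has a second $\mathtt b$ in position $j$, then its two neighbors in $N_i$ differ from it in position $j$, and its two neighbors in $N_j$ differ from it in position $i$.

*Case 2: $w$ is plain and contains $\mathtt a$.* Replacing an $\mathtt a$ by a digit gives a plain word, so we may assume that $w$ has just one $\mathtt a$. We need two more neighbors. Put $\mathtt a$ at every hit. Then repeatedly replace the last remaining digit by $\mathtt a$ until there are three $\mathtt a$'s. After each step the hits are exactly the $\mathtt a$'s, so the result is plain. Putting just one of the two new $\mathtt a$'s into $w$ therefore gives a plain neighbor.

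*Case 3: $w\in M$.* If $w$ is not an arc, then $w=\mathtt0^p\mathtt1^q\mathtt0^r\mathtt1^s$ with all exponents positive. We stay in $M$ by flipping the last digit of any of the first three runs, or the first digit of the fourth.

If $w$ is an arc with between two and six ones, we may flip either end of its cyclic run of ones or either end of its cyclic run of zeros. If $w$ is constant, we may flip any digit.

Each of these digit flips can be stopped halfway: if flipping position $j$ stays in $M$, then putting $\mathtt a$ in position $j$ gives a plain neighbor of $w$. This yields four neighbors in all the cases so far.

Finally, suppose $w$ has a single one or a single zero. Flipping that digit or a cyclically adjacent one gives an arc, so $w$ has three plain neighbors. Moreover, $w$ is an image of $\mathtt{10000000}$ or $\mathtt{01000000}$ under a power of $\sigma$. These two words are neighbors of $u_3$ and $u_4$, respectively, so $w$ has a fourth neighbor in $N$. ■

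Lemmas 3 and 4, together with (2) and (3), refute (1).

**Theorem 5** *The class $\mathcal H$ is maximum, and $\mathrm{RTD}(\mathcal H)\ge\mathrm{TS}_{min}(\mathcal H)\ge4>3=\mathrm{VCD}(\mathcal H)$.*

A *corner* is a concept that lies, together with all its neighbors in the class, in a subcube contained in the class. In $\mathcal H$ such a subcube would shatter four instances, so $\mathcal H$ has no corner.

### 3.2 Maximum Classes with a Large Gap

Doliwa et al. used products to enlarge the gap between RTD and VCD for general classes. A product of maximum classes is usually not maximum, but it can be completed at no cost in dimension.

**Lemma 6** *If $\mathcal C$ is $d$-maximum and $\mathcal D$ is $e$-maximum over disjoint domains $X$ and $X'$, where $d,e\ge0$, then $\mathcal C\times\mathcal D$ is contained in a $(d+e)$-maximum class.*

**Proof** Take chains $(\mathcal C_j)$ and $(\mathcal D_k)$ from Lemma 2, and let

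$$\mathcal E=\bigcup_{\substack{j,k\ge0\\ j+k\le d+e}}(\mathcal C_j\setminus\mathcal C_{j-1})\times(\mathcal D_k\setminus\mathcal D_{k-1}).$$

This class contains $\mathcal C\times\mathcal D$. By Vandermonde's identity,

$$|\mathcal E|=\sum_{j+k\le d+e}\binom{|X|}j\binom{|X'|}k=\Phi_{d+e}(|X|+|X'|).$$

Let $Y\subseteq X$ and $Y'\subseteq X'$ satisfy $|Y|+|Y'|=d+e+1$. Choose a labeling of $Y$ missing from $\mathcal C_{|Y|-1}$ and a labeling of $Y'$ missing from $\mathcal D_{|Y'|-1}$. A concept of $\mathcal E$ realizing both would have $j\ge|Y|$ and $k\ge|Y'|$, which is impossible. So $Y\cup Y'$ is not shattered. ■

**Theorem 7** *For every $d\ge0$, some maximum class of VC-dimension $d$ has RTD at least $\lfloor4d/3\rfloor$.*

**Proof** Write $d=3k+r$ with $0\le r\le2$. By Lemmas 3 and 6, the product $\mathcal H^k\times\{0,1\}^r$ lies in a $d$-maximum class over $16k+r\ge d$ instances. By Lemma 4, each concept of the product has at least $4k+r=\lfloor4d/3\rfloor$ neighbors within the product. Now apply (2) and (3). ■

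### 3.3 Maximum Classes of VC-Dimension at Most Two

For the induction we prove a stronger statement, in which the teaching set must also exclude a given maximum subclass.

**Lemma 8** *Let $d\in\{0,1,2\}$. Let $\mathcal A\subseteq\mathcal B$ be $(d-1)$-maximum and $d$-maximum, respectively, over $X$, and let $\emptyset\ne\mathcal S\subseteq\mathcal B\setminus\mathcal A$. Then some sample of size at most $d$ is consistent with exactly one concept of $\mathcal S$ and with no concept of $\mathcal A$.*

**Proof** We use induction on $d$ and, for fixed $d$, on $|X|$. For $d=0$ the empty sample works. Let $d\ge1$. Then $X\ne\emptyset$, since $\mathcal A\ne\mathcal B$. We first find an example $(x,\ell)$ such that

$$\text{every concept of $\mathcal A$ consistent with $(x,\ell)$ restricts to a concept of $\mathcal A^x$.} \tag{5}$$

If $d=1$, take any example inconsistent with the single concept of $\mathcal A$. If $d=2$, pick $A\in\mathcal A$ and apply the case $d=1$ to $\{A\}\subseteq\mathcal A$ and $\mathcal A\setminus\{A\}$. This gives an example $(x,\ell)$ consistent with exactly one concept of $\mathcal A$. As $\mathcal A^x$ is nonempty by Lemma 1, condition (5) holds.

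Let $\mathcal S'$ consist of the restrictions to $X\setminus\{x\}$ of the concepts of $\mathcal S$ with label $\ell$ at $x$. Lemma 1 justifies each use of induction below.

*Case 1: $\mathcal S'=\emptyset$.* By (5), every concept of $\mathcal A-x$ extends to a concept of $\mathcal A$ with label $1-\ell$ at $x$. All concepts of $\mathcal S$ have this label, so $\mathcal S$ restricts injectively into $(\mathcal B-x)\setminus(\mathcal A-x)$. Apply induction on $|X|$.

*Case 2: $\emptyset\ne\mathcal S'\subseteq\mathcal B^x$.* The set $\mathcal S'$ is disjoint from $\mathcal A^x$. Apply the case $d-1$ to $\mathcal A^x\subseteq\mathcal B^x$ and $\mathcal S'$, and add $(x,\ell)$ to the resulting sample. It then singles out one concept of $\mathcal S$, and by (5) it excludes $\mathcal A$.

*Case 3: $\mathcal S'\not\subseteq\mathcal B^x$.* Apply induction on $|X|$ to $\mathcal B^x\subseteq\mathcal B-x$ and $\mathcal S'\setminus\mathcal B^x$. Let $T$ be the resulting sample and $Y$ its set of instances. The classes

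$$(\mathcal B^x)_{|Y}\subseteq(\mathcal B_{|Y\cup\{x\}})^x$$

are both $(d-1)$-maximum, hence equal. Since $T$ excludes $\mathcal B^x$, all concepts of $\mathcal B$ consistent with $T$ therefore have the same label at $x$. That label is $\ell$, because $T$ is consistent with a member of $\mathcal S'$. Thus exactly one concept of $\mathcal S$ is consistent with $T$. By (5) and $\mathcal A^x\subseteq\mathcal B^x$, no concept of $\mathcal A$ is. ■

**Theorem 9** *Every maximum class $\mathcal C$ of VC-dimension $d$ satisfies $\mathrm{RTD}(\mathcal C)\ge\mathrm{TS}_{min}(\mathcal C)\ge d$. If $d\le2$, both inequalities are equalities.*

**Proof** By Lemma 1, every set of $d$ instances is shattered. Hence any labeling of fewer than $d$ instances is consistent with at least two concepts, which gives the lower bound.

Let $d\le2$, and take a chain through $\mathcal C$ from Lemma 2. Given a nonempty $\mathcal C'\subseteq\mathcal C$, let $j\le d$ be least with $\mathcal C'\subseteq\mathcal C_j$. Lemma 8, applied to $\mathcal C_{j-1}\subseteq\mathcal C_j$ and $\mathcal C'\setminus\mathcal C_{j-1}$, gives $\mathrm{TS}_{min}(\mathcal C')\le j$. By (3), $\mathrm{RTD}(\mathcal C)\le d$. ■

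Theorems 7 and 9 determine the dimensions in which the original statement is valid.

**Corollary 10** *Equation (1) holds for all finite maximum classes of VC-dimension $d$ if and only if $d\le2$.*

## 4. Conclusions

The equality of RTD and VCD for maximum classes holds up to dimension two and fails in every higher dimension. Its failure can be checked by hand: eight paths fill a doubled class up to Sauer's bound, and the two identities in (4) keep the ends of those paths from being corners.

Chalopin et al. (2022) ask whether maximum classes satisfy the weaker bound $\mathrm{RTD}=O(\mathrm{VCD})$. We do not settle this question. Theorem 7 shows that the constant in such a bound would be at least $4/3$, even asymptotically.
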